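\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\zCDP}{\mathsf{zCDP}}
\newcommand{\FC}{\mathsf{FriendlyCore}}
\newcommand{\FCDP}{\mathsf{FriendlyCoreDP}}
\newcommand{\Cancel}{\mathsf{Cancel}}
\newcommand{\CC}{\mathsf{CancelCore}}
\newcommand{\CCDP}{\mathsf{CancelCoreDP}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\norm}[1]{\lVert#1\rVert}

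\title{A Short Proof of the FriendlyCore Paradigm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\FC$ theorem of Tsfadia, Cohen, Kaplan, Mansour and Stemmer turns an algorithm that is differentially private on ``friendly'' inputs into one that is private on all inputs, by first discarding outliers at random. We give a short proof, in which one derivative bound replaces the coupling, group privacy and moment estimates of the original argument.

The stated constant needs a correction. It is valid for symmetric predicates with outlier tolerance zero, but false in general for the original filter. We prove the theorem for that filter with a corrected constant. We also obtain the stated guarantee in full, for every predicate and tolerance, with a modified filter that cancels incompatible points in pairs. The same cancellation gives a short proof of the concentrated privacy version of the paradigm.
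\end{abstract}

\section{Introduction}

A differentially private algorithm \cite{DMNS06} has to protect every input, including inputs on which nobody expects it to be accurate. For aggregation tasks this is costly. The average of a tight cluster hardly moves when another point of the cluster is added, but the noise must also hide a point that lies far away.

Tsfadia, Cohen, Kaplan, Mansour and Stemmer \cite{TCKMS22} showed that the algorithm designer may ignore such points. Their tool, $\FC$, extracts a well-behaved ``core'' of the data, and their main theorem says that privacy on well-behaved inputs then implies privacy on all inputs. In this paper we give a simpler proof of that theorem.

\subsection{Our Results}

Fix a predicate $f\colon\cX^2\to\{0,1\}$, not necessarily symmetric or reflexive. Call $y$ a \emph{friend of $x$} if $f(x,y)=1$.

\begin{definition}[Friendly databases and algorithms \cite{TCKMS22}]
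A database is \emph{$f$-friendly} if any two of its elements (possibly equal) have a common friend in $\cX$. An algorithm is \emph{$f$-friendly $(\eps,\delta)$-$\DP$} if it meets the $(\eps,\delta)$-$\DP$ requirement on those neighboring pairs whose union is $f$-friendly. Friendly $\zCDP$ is defined in the same way.
\end{definition}

For $0\le\alpha<1/2$, call an element of $\cD\in\cX^n$ \emph{$\alpha$-popular} if it has at least $(1-\alpha)n$ friends in $\cD$. Throughout the paper,
\[
L:=\frac1{1-2\alpha},\qquad \gamma:=L+1,\qquad \kappa:=e^{\eps}-1 .
\]
The main theorem of \cite{TCKMS22} (Theorem 1.4, formally Theorem 4.11) concerns a procedure $\FCDP$ that keeps all $\alpha$-popular elements. It asserts that if $\sA$ is $f$-friendly $(\eps,\delta)$-$\DP$, then running $\sA$ on the core is
\begin{equation}\label{eq:stated}
\bigl(\gamma\kappa,\ \gamma\delta e^{\eps+\gamma\kappa}\bigr)\text{-}\DP .
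\end{equation}
For that particular procedure the assertion is false in general, because a factor of $2$ is lost in a sensitivity calculation. Appendix~\ref{sec:counter} gives counterexamples. We therefore prove two statements. One keeps the procedure, and the other keeps the guarantee.

\begin{theorem}[Paradigm for $\DP$, informal]\label{thm:intro}
If $\sA$ is $f$-friendly $(\eps,\delta)$-$\DP$, then running $\sA$ on the core is $(\Delta\kappa,\Delta\delta e^{\Delta\kappa})$-$\DP$, where:
\begin{enumerate}
\item For the original core, $\Delta=\gamma+\alpha$ if $f$ is symmetric, and $\Delta=\gamma+1$ otherwise.
\item For a modified core, which also contains all $\alpha$-popular elements, $\Delta=\gamma$.
\end{enumerate}
\end{theorem}

Item 1 gives \eqref{eq:stated} when $f$ is symmetric and $\alpha=0$, which is the setting of the covariance application in \cite{TCKMS22}. Item 2 gives \eqref{eq:stated} for all $f$ and $\alpha$. In both cases the additive term improves by a factor of $e^\eps$.

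The idea of the proof is as follows. Keep each element $x_i$ independently with probability $r_i$, and let $g(r)$ be the probability that $\sA$ then outputs a value in a given set. Since $g$ is affine in each $r_i$, the privacy of $\sA$ gives
\[
|\partial_i g|\le\kappa g+\delta .
\]
Neighboring databases have probability vectors at $\ell_1$ distance at most $\Delta$, and we integrate along the segment between them.

The modified core uses one more step, $\Cancel$, which greedily deletes pairs of elements that have no common friend. This step costs no privacy, but it must be able to recognize such pairs. That is easy in all the applications of \cite{TCKMS22} (Section~\ref{sec:eff}). Using $\Cancel$ we also obtain the companion paradigm for $\zCDP$ \cite[Theorems 1.5 and 4.8]{TCKMS22}, again with a filter of our own in place of the original one.

\begin{theorem}[Paradigm for $\zCDP$, informal]
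For every $\rho>0$ there is a core on which every $f$-friendly $(\rho',\delta')$-$\zCDP$ algorithm becomes $(\rho+\rho',\delta')$-$\zCDP$. For every $\alpha$, it contains all $\alpha$-popular elements except with probability $ne^{-\rho(1/2-\alpha)^2n}$.
\end{theorem}

\subsection{Related Work}

The framework, and the idea of sampling elements according to their number of friends, are from \cite{TCKMS22}. Theirs is the only earlier proof of the paradigm that we know. Later applications, such as \cite{DJYZZ24}, quote the theorem. The closest alternative analysis is that of Asi and Liu \cite{AL23}, for a related filter in mean estimation. They couple the two samples so that they differ in $O(\log(1/\zeta))$ positions except with probability $\zeta$, which costs a logarithmic factor.

Our ingredients are classical. Differentiating a probability with respect to the biases of independent coins is the Margulis--Russo formula \cite{Russo81}. For a single coin, our inequality is essentially privacy amplification by subsampling (see \cite{BBG18}).

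Algorithm $\Cancel$ outputs the unmatched vertices of a greedy maximal matching. When $f$ is equality, it is the majority vote algorithm of Boyer and Moore \cite{BM91}. The stability of greedy matching under vertex deletion is known; see Behnezhad, Hajiaghayi and Harris \cite[Appendix A]{BHH19}. It has been used to release the \emph{size} of a matching or vertex cover privately \cite{BGM22}, including on the conflict graph of a database \cite{MGHK25}. Lebeda and T\v{e}tek \cite{LT23} exploit a similar property of the Misra--Gries sketch. Here we pass the unmatched elements themselves to a friendly algorithm, so $\Cancel$ serves as a stable projection in the spirit of \cite{BBDS13,KNRS13}.

\section{Preliminaries}

\subsection{Notation}

A database is a sequence $\cD=(x_1,\dots,x_n)$ over $\cX$. Its sub-databases are the subsequences $\cD_S=(x_i)_{i\in S}$ for $S\subseteq[n]$. Two databases are \emph{neighboring} if one results from deleting an element of the other. We write $\cD_{-j}$ for $\cD$ without $x_j$, and its elements keep their original indices. For $p\in[0,1]^n$, the random sub-database $\cD[p]$ contains each $x_i$ independently with probability $p_i$. Let $\clip(y):=\min\{1,\max\{0,y\}\}$.

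We measure the friends of $x_i$ in two ways:
\[
s_i:=\frac1n\sum_{k=1}^n f(x_i,x_k),\qquad z_i:=n\Bigl(s_i-\frac12\Bigr).
\]
Primed symbols denote the corresponding quantities for $\cD'=\cD_{-j}$. For $i\ne j$ we have $ns_i=(n-1)s_i'+f(x_i,x_j)$, and hence
\begin{equation}\label{eq:change}
s_i-s_i'=\frac{f(x_i,x_j)-s_i'}{n},\qquad z_i-z_i'=f(x_i,x_j)-\frac12 .
\end{equation}
A vector $p'$ of sampling probabilities for $\cD'$ is always extended by $p_j':=0$, so that the sample is distributed as $\cD[p']$.

\subsection{DP and zCDP}

\begin{definition}[$\DP$ \cite{DMNS06}]
Write $X\approx^{\DP}_{\eps,\delta}Y$ if every event $T$ satisfies $\Pr[X\in T]\le e^\eps\Pr[Y\in T]+\delta$, and likewise with $X$ and $Y$ exchanged. An algorithm is $(\eps,\delta)$-$\DP$ if its outputs on any two neighboring databases are so related.
\end{definition}

\begin{definition}[$\zCDP$ \cite{BS16}]
Write $P\approx_\rho Q$ if for all $a>1$ the R\'enyi divergences $D_a(P\|Q)$ and $D_a(Q\|P)$ are at most $\rho a$. Write $P\approx_{\rho,\delta}Q$ if $P=(1-\delta)P_0+\delta P_1$ and $Q=(1-\delta)Q_0+\delta Q_1$ for some distributions with $P_0\approx_\rho Q_0$. An algorithm is $(\rho,\delta)$-$\zCDP$ if its outputs on any two neighboring databases are so related.\footnote{In \cite{BS16,TCKMS22} this is phrased as conditioning on events of probability at least $1-\delta$. We use the customary reading, in which the events may depend on random coins as well as on the output.}
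\end{definition}

The following two facts are needed only for $\zCDP$. The proof for $\DP$ uses no outside result.

\begin{fact}[Gaussian mechanism {\cite[Lemma 2.5]{BS16}}]\label{fact:gauss}
If $\norm{u-u'}_2\le1$ and $Z\sim\cN(0,\frac1{2\rho}I)$, then $u+Z\approx_\rho u'+Z$.
\end{fact}

\begin{fact}[Post-processing and composition {\cite[Lemma 2.2]{BS16}}]\label{fact:comp}
Applying the same function to both sides preserves $\approx_\rho$. If $V\approx_\rho V'$ take finitely many values, and randomized maps $F,F'$ satisfy $F(v)\approx_{\rho',\delta'}F'(v)$ for all $v$, then $F(V)\approx_{\rho+\rho',\delta'}F'(V')$.
\end{fact}

The cited lemma covers $\delta'=0$. For $\delta'>0$, apply it to the components of weight $1-\delta'$, noting that this weight does not depend on $v$.

\section{From Friendly to Standard Differential Privacy}

We first analyze two filters and then prove the paradigms. Item 1 of Theorem~\ref{thm:intro} uses only the first filter, and Item 2 uses only the second.

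\subsection{Basic Filter}

\begin{algorithm}[$\FCDP$ \cite{TCKMS22}]\label{alg:basic}\leavevmode

\noindent\emph{Input:} A database $\cD\in\cX^n$, a predicate $f$, and $0\le\alpha<1/2$.

\noindent\emph{Operation:} Output $\cD[p]$, where $p_i=\clip(2Lz_i/n)=\clip(L(2s_i-1))$.
\end{algorithm}

\begin{lemma}\label{lem:basic}
Let $p,p'$ be the vectors of Algorithm~\ref{alg:basic} on $\cD$ and $\cD_{-j}$.
\begin{enumerate}
\item Friendliness: $\cD_G$ is $f$-friendly, where $G=\{i: p_i>0\text{ or }p_i'>0\}$.
\item Stability: $\norm{p-p'}_1\le\gamma+1$. If $f$ is symmetric, then $\norm{p-p'}_1\le\gamma+\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give $x_j$ weight $1/2$ and every other element weight $1$. If $i\in G$, then $x_i$ has at least $(n+1)/2$ friends in $\cD$ or at least $n/2$ friends in $\cD_{-j}$. Either way its friends weigh at least $n/2$. The total weight is less than $n$, so any two such sets of friends intersect.

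For stability, fix $i\ne j$ and let $y=2Lz_i'/(n-1)$. By \eqref{eq:change},
\[
p_i'=\clip(y),\qquad p_i=\clip\bigl((1-1/n)\,y\pm L/n\bigr),
\]
with a plus sign exactly when $f(x_i,x_j)=1$. Multiplying $y$ by $1-1/n$ lowers $\clip(y)$ by an amount in $[0,1/n]$, and $L\ge1$. So $|p_i-p_i'|$ is at most $L/n$ for a plus sign, and at most $(L+1)/n=\gamma/n$ for a minus sign. If there are $t$ plus signs, then
\[
\norm{p-p'}_1\le p_j+\frac{(n-1)\gamma-t}{n}\le\gamma+p_j-\frac{t+1}{n}.
\]
This is at most $\gamma+1$. If $f$ is symmetric, then $s_j\le(t+1)/n$. Moreover $p_j-s_j\le\alpha$, because $\clip(L(2s-1))-s$ attains its maximum over $[0,1]$ at $s=1-\alpha$. This gives the bound $\gamma+\alpha$.
\end{proof}

\subsection{Cancellation Filter}

Say that $x$ and $y$ \emph{conflict} if they have no common friend in $\cX$. This relation does not depend on the database.

\begin{algorithm}[$\Cancel$]\leavevmode

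\noindent\emph{Input:} A database $\cD\in\cX^n$.

\noindent\emph{Operation:}
\begin{enumerate}
\item Let $S=\emptyset$.
\item For $i=1,\dots,n$, skipping any $x_i$ that conflicts with itself: if $x_i$ conflicts with $x_k$ for some $k\in S$, remove the smallest such $k$ from $S$. Otherwise, add $i$ to $S$.
\item Output $\cD_S$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:cancel}
Algorithm $\Cancel$ has the following properties.
\begin{enumerate}
\item Friendliness: $\Cancel(\cD)$ is $f$-friendly, and it contains every element of $\cD$ that has no conflict in $\cD$.
\item Stability: On neighboring inputs, the outputs are equal or neighboring.
\end{enumerate}
Consequently, if $\sA$ is $f$-friendly $\DP$ (or $\zCDP$), then $\sA\circ\Cancel$ is $\DP$ (or $\zCDP$) with the same parameters.
\end{lemma}

\begin{proof}
An element enters $S$ only if it creates no conflict there, and it is discarded only because of a conflict. This proves the first item.

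Now run $\Cancel$ on $\cD$ and $\cD_{-j}$ side by side. If $x_j$ is skipped, the runs coincide. Every step that is not skipped adds or removes exactly one index, so otherwise the two sets differ in exactly one index after step $j$. Suppose that before a later unskipped step $i$ they are $S$ and $S\cup\{u\}$, in either order, with $u\notin S$. If the run holding $S\cup\{u\}$ adds $i$ or removes some $k\ne u$, then the other run does the same. If it removes $u$, then it is left with $S$, while the other run changes $S$ by one index. In all cases the sets still differ in exactly one index.

Finally, the union of the two outputs has the same elements as the larger one, so it is $f$-friendly and the guarantee of $\sA$ applies.
\end{proof}

\subsection{Paradigm for DP}

When sampling is followed by $\Cancel$, the sample itself need not be friendly. It only has to exclude elements that could cancel a popular one. We can therefore let $p_i$ rise over $s_i\in[\alpha,1-\alpha]$ rather than $[1/2,1-\alpha]$, which halves its slope.

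\begin{definition}[$\CCDP$]
Let $\CCDP(\cD,f,\alpha):=\Cancel(\cD[p])$, where $p_i=\clip(L(s_i-\alpha))$.
\end{definition}

\begin{theorem}[Paradigm for $\DP$]\label{thm:dp}
Let $0\le\alpha<1/2$, and let $\sA$ be $f$-friendly $(\eps,\delta)$-$\DP$. The following algorithms are $(\Delta\kappa,\Delta\delta e^{\Delta\kappa})$-$\DP$:
\begin{enumerate}
\item $\sA(\FCDP(\cdot,f,\alpha))$, with $\Delta=\gamma+\alpha$ if $f$ is symmetric and $\Delta=\gamma+1$ otherwise.
\item $\sA(\CCDP(\cdot,f,\alpha))$, with $\Delta=\gamma$.
\end{enumerate}
Both cores contain all $\alpha$-popular elements with probability $1$.
\end{theorem}

The main step is the following lemma.

\begin{lemma}\label{lem:main}
Let $\cD\in\cX^n$, and suppose that $\sA(\cC)\approx^{\DP}_{\eps,\delta}\sA(\cC')$ for all neighboring sub-databases $\cC,\cC'$ of $\cD$. If $p,q\in[0,1]^n$ and $\norm{p-q}_1\le\Delta$, then
\[
\sA(\cD[p])\approx^{\DP}_{\Delta\kappa,\ \Delta\delta e^{\Delta\kappa}}\sA(\cD[q]).
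\]
\end{lemma}

\begin{proof}
Fix an event $T$, and consider the polynomial $g(r)=\Pr[\sA(\cD[r])\in T]$ on $[0,1]^n$. Given $r$ and $i$, let $g_0$ and $g_1$ be the values of $g$ when $r_i$ is replaced by $0$ and by $1$. Then $g(r)=(1-r_i)g_0+r_ig_1$. Averaging the hypothesis over the coins of the other elements gives $\max\{g_0,g_1\}\le e^\eps\min\{g_0,g_1\}+\delta$. Therefore
\[
|\partial_ig(r)|=|g_1-g_0|\le\kappa\min\{g_0,g_1\}+\delta\le\kappa g(r)+\delta .
\]
By the chain rule, $h(t)=g(q+t(p-q))$ satisfies $h'\le\Delta(\kappa h+\delta)$, so $(e^{-\Delta\kappa t}h(t))'\le\Delta\delta$ on $[0,1]$. Integrating gives $g(p)\le e^{\Delta\kappa}(g(q)+\Delta\delta)$. The same holds with $p$ and $q$ exchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Let $p,p'$ be the sampling probabilities on $\cD$ and $\cD_{-j}$.

\emph{Item 1.} By Lemma~\ref{lem:basic}, both vectors are supported on the $f$-friendly database $\cD_G$, and $\norm{p-p'}_1\le\Delta$. Apply Lemma~\ref{lem:main} to $\sA$ and $\cD_G$. An $\alpha$-popular element has $p_i=1$, so it is in the core.

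\emph{Item 2.} By \eqref{eq:change}, $|p_i-p_i'|\le L|s_i-s_i'|\le L/n$ for $i\ne j$. Hence $\norm{p-p'}_1\le L+1=\gamma$. Apply Lemma~\ref{lem:main} to $\sA\circ\Cancel$, which is $(\eps,\delta)$-$\DP$ by Lemma~\ref{lem:cancel}. An $\alpha$-popular element $x_i$ has $p_i=1$, so it is sampled. Every sampled $x_k$ has $s_k>\alpha$, so $s_i+s_k>1$ and the two have a common friend. Thus $\Cancel$ keeps $x_i$.
\end{proof}

\subsection{Paradigm for zCDP}

For $\zCDP$ we select elements by a noisy majority test. Dividing the scores by $\sqrt n$ makes the noise level independent of the database size.

\begin{definition}[$\CC$]
Let $\CC(\cD,f,\rho):=\Cancel(\cD_V)$, where $V=\{i: z_i/\sqrt n+Z_i>0\}$ and the $Z_i\sim\cN(0,\frac1{2\rho})$ are independent.
\end{definition}

\begin{theorem}[Paradigm for $\zCDP$]\label{thm:zcdp}
Let $\rho>0$, and let $\sA$ be $f$-friendly $(\rho',\delta')$-$\zCDP$. Then $\sA(\CC(\cdot,f,\rho))$ is $(\rho+\rho',\delta')$-$\zCDP$.

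For every $0\le\alpha<1/2$, with $\eta=1/2-\alpha$, the core misses some $\alpha$-popular element with probability at most $ne^{-\rho\eta^2n}$. This is at most $m$ whenever
\[
0<m\le1/\rho\qquad\text{and}\qquad n\ge\frac{-4\ln(\eta\rho m)}{\eta^2\rho}.
\]
\end{theorem}

Theorem 4.8 of \cite{TCKMS22} has an extra parameter $\delta$, gives $(\rho+\rho',\delta+\delta')$-$\zCDP$, and claims failure probability $\beta$ under the same bound on $n$ with $m=\min\{\beta,\delta\}$. It does not list the condition $\rho m\le1$, but its utility claim is false without some condition of this kind (Example~\ref{ex:zcdp}).

\begin{proof}
Fix $\cD$ and $\cD_{-j}$. Let $u_i=z_i/\sqrt n$, and let $u_i'=z_i'/\sqrt{n-1}$ for $i\ne j$. Since $|z_i-z_i'|=1/2$ and $|z_i'|\le(n-1)/2$,
\[
|u_i-u_i'|\le\frac1{2\sqrt n}+\frac{n-1}2\Bigl(\frac1{\sqrt{n-1}}-\frac1{\sqrt n}\Bigr)
=\frac{1+\sqrt{n(n-1)}-(n-1)}{2\sqrt n}\le\frac1{\sqrt n}.
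\]
Add the dummy coordinate $u_j':=u_j$, and let $V'=\{i:u_i'+Z_i>0\}$. Then $\norm{u-u'}_2\le1$, so $V\approx_\rho V'$ by Fact~\ref{fact:gauss} and post-processing. The two outputs are distributed as $F(V)$ and $F'(V')$, where
\[
F(S)=\sA(\Cancel(\cD_S)),\qquad F'(S)=\sA(\Cancel(\cD_{S\setminus\{j\}})).
\]
Lemma~\ref{lem:cancel} gives $F(S)\approx_{\rho',\delta'}F'(S)$ for every $S$, and privacy follows from Fact~\ref{fact:comp}.

If $|s_i-1/2|\ge\eta$, then $|u_i|\ge\eta\sqrt n$. By the Gaussian tail bound, the noise changes the sign of such a $u_i$ with probability at most $e^{-w}$, where $w=\rho\eta^2n$. So except with probability $ne^{-w}$, the set $V$ contains every $i$ with $s_i\ge1-\alpha$ and no $k$ with $s_k\le\alpha$. In that case every popular element shares a friend with every element of $\cD_V$, and $\Cancel$ keeps it. Finally, the bound on $n$ says that $e^{-w/2}\le(\eta\rho m)^2$. Since $we^{-w/2}\le1$,
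\[
ne^{-w}=\frac{we^{-w/2}}{\rho\eta^2}\,e^{-w/2}\le\rho m^2\le m. \qedhere
\]
\end{proof}

\subsection{Comparison with the Original Proof}

Lemma~\ref{lem:main} takes the place of Lemma 4.12 in \cite{TCKMS22}, which is the bulk of the original proof for $\DP$. That argument couples the two samples, cuts the joint probability space into $2^n$ cells, and constructs a center database in each cell. It then applies group privacy on both sides of the center, and estimates exponential moments of the random distances. None of these steps is needed here.

For $\zCDP$, the original filter estimates $n$ privately, and its analysis conditions on the event that no outlier survives. Since $\Cancel$ makes the core friendly with certainty, we need no conditioning and lose no additional $\delta$.

\subsection{Computational Efficiency}\label{sec:eff}

All the cores above evaluate $f$ on $O(n^2)$ pairs. In addition, $\Cancel$ makes $O(n^2)$ conflict tests, which the original filters do not need. For an arbitrary predicate such a test may require a search over $\cX$. For the predicate $\norm{x-y}\le r$ in a normed space, it is just $\norm{x-y}>2r$.

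More generally, our proofs work with any fixed symmetric conflict relation such that elements with a common friend never conflict, and $\sA$ is private on neighboring conflict-free databases. The unordered tuple and covariance algorithms of \cite{TCKMS22} use friendliness only to deduce that all pairs satisfy their predicates $\mathsf{match}_{1/3}$ and $\mathsf{matrixDist}_{0.3}$, respectively. The negations of those predicates can therefore serve as the conflict tests.

\section{Conclusion}

The $\FC$ paradigm for $\DP$ follows from bounding the derivative of an output probability with respect to one sampling probability. Greedy cancellation enforces friendliness at no cost in privacy. It restores the constant stated in \cite{TCKMS22}, and reduces the $\zCDP$ paradigm to the Gaussian mechanism and composition.

\appendix

\section{Why the Original Statements Need Correcting}\label{sec:counter}

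The proofs above do not depend on this appendix.

The proof of Lemma 4.4 in \cite{TCKMS22} passes from $|s_i-s_i'|\le1/n$ to $|p_i-p_i'|\le L/n$. However, the slope of $p_i$ as a function of $s_i$ in Algorithm~\ref{alg:basic} is $2L$. We show that this affects the theorem itself.

Let $\cD$ consist of $n$ distinct points, and let $p,p'$ be the vectors of Algorithm~\ref{alg:basic} on $\cD$ and $\cD_{-n}$. Choose $\sigma\colon\cX\to\{-1,1\}$ with $\sigma(x_i)(p_i-p_i')=|p_i-p_i'|$ for all $i$. The Laplace mechanism $\sA(\cC)=\sum_{x\in\cC}\sigma(x)+\mathrm{Lap}(1/\eps)$ is $(\eps,0)$-$\DP$, and in particular $f$-friendly $(\eps,0)$-$\DP$. The sum never exceeds $n$ on a sub-database of $\cD$, so
\[
\Pr[\sA(\cD[p])\ge n]=\frac12e^{-\eps n}\prod_{i=1}^n\Bigl(1+p_i\bigl(e^{\eps\sigma(x_i)}-1\bigr)\Bigr).
\]
As $\eps\to0$ with $\cD$ fixed, the logarithm of the ratio of these probabilities for $p$ and $p'$ is $\eps\norm{p-p'}_1+O(\eps^2)$. The guarantee \eqref{eq:stated} would bound it by $\gamma\eps+O(\eps^2)$. Hence \eqref{eq:stated} fails for small $\eps$ whenever $\norm{p-p'}_1>\gamma$. Here are two such instances, both with reflexive predicates.

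\begin{example}[Asymmetric predicate, $\alpha=0$, $\gamma=2$]
Let $f(x,y)=0$ exactly when $x\ne x_n$ and $y=x_n$. Then $p_n=1$, and for $i<n$ we have $p_i'=1$ and $p_i=1-2/n$. So $\norm{p-p'}_1=3-2/n$. This exceeds $\gamma$ for $n\ge3$ and tends to $\gamma+1$.
\end{example}

\begin{example}[Symmetric predicate, $\alpha=1/3$, $\gamma=4$]
Take a $6$-cycle with one chord and place $k$ points at each vertex. Two points are friends if their vertices are equal or adjacent. Let $n=6k+1$, and add a point $x_n$ that is a friend of itself and a mutual friend of the $4k$ points off the chord. Then $s_n>2/3$, so $p_n=1$. A point off the chord has $3k$ friends in $\cD_{-n}$, so $p_i'=0$ and $p_i=3/n$. A point on the chord has $4k$ friends, so $p_i'=1$ and $p_i=1-4/n$. Thus $\norm{p-p'}_1=1+20k/(6k+1)$. This exceeds $\gamma$ for $k\ge2$ and tends to $\gamma+\alpha$.
\end{example}

At these values of $\alpha$, the corresponding constants in Item 1 of Theorem~\ref{thm:dp} are therefore the best possible. The last example concerns the utility claim for $\zCDP$.

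\begin{example}[Large $\rho$]\label{ex:zcdp}
Let $n=1$, $f\equiv1$, $\alpha=0$, $\rho=8$ and $\beta=\delta=1/4$. The hypothesis of Theorem 4.8 in \cite{TCKMS22} then reads $n\ge0$. Their filter computes a noisy size $\hat n$, which is at least $1$ except with probability at most $\delta/2$. In that case it adds centered Gaussian noise to $z_1=1/2$ and compares the result with a threshold above $1/2$. So it keeps $x_1$ with probability at most $1/2+1/8$, which is less than $1-\beta$.
\end{example}

\end{document}
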